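# Iterated Common Knowledge from Finite Evidence: A Complete Logic of the Ordinal Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** If agents can use only finitely many pieces of an infinite body of evidence, then the conjunction "everyone knows, everyone knows that everyone knows, …" is weaker than fixed-point common knowledge, and the iteration continues through the ordinals. For finitely many agents, we give a sound and weakly complete finitary logical system for this hierarchy. It has a modality for each ordinal level below an arbitrary fixed bound, for the fixed point, and for attainable and omniscient common knowledge. Validity is EXPTIME-complete when levels are written as sums of powers of $\omega$ and the exponents can be compared. Already for two agents and level $\omega$, no finite set of axiom schemes is complete with Modus Ponens and Necessitation.

## 1 Introduction

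Common knowledge has been described as an infinite list of conditions since Lewis [12] and Aumann [1]: everyone knows $\varphi$, everyone knows that, and so on. Its standard axiomatization [6] rests on a different description, as a greatest fixed point. The two agree in Kripke models, where knowledge commutes with infinite conjunctions.

Naumov and Tao [14] study a form of knowledge that lacks this property. They distinguish *attainable knowledge* $\mathsf A$, supported by finitely many pieces of evidence, from *omniscience* $\mathsf O$, supported by all of them. They axiomatize the two modalities for one agent and observe that the Barcan formula fails for $\mathsf A$. With two agents, this failure separates the two descriptions of common knowledge, and the standard axioms become unsound for the infinite list. This paper determines the laws that replace them.

### 1.1 Three Views of Common Knowledge

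Barwise [3] distinguished the iterated, fixed-point, and shared-situation accounts of common knowledge. Heifetz [7] showed that, in an infinitary monotonic logic, no transfinite level of mutual belief implies fixed-point common belief. Kaneko, Nagashima, Suzuki, and Tanaka [8] analysed the role of a Barcan axiom in passing from the conjunction to the fixed point; see also Tanaka [18]. The closest work to ours is by van Benthem and Sarenac [4]. They separate the iterated and fixed-point accounts in topological models and prove completeness for the latter.

The neighbourhood systems of Lismont and Mongin [13] and the topological $\mu$-calculus [2] also concern fixed points. The countdown $\mu$-calculus of Kołodziejski and Klin [9] has operators for ordinal approximations. It is interpreted in Kripke models, however, where the iteration of "everyone knows" stops at $\omega$. We know of no earlier finitary axiomatization or decision procedure for iterated common knowledge in a semantics that separates it from the fixed point.

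### 1.2 Grand Hotel Example

The following example combines the hotel of [14] with the information structure of Rubinstein's electronic mail game [16]. Guests fill rooms $1,2,3,\dots$ in order, so a world is determined by the number $n\le\omega$ of guests. Alice may inspect the odd-numbered rooms and Bob the even-numbered ones. Let $\mathsf E\varphi$ mean that each of them can establish $\varphi$ by finitely many inspections, and let $p$ say that there is a guest.

Consider the statement $n\ge m$, where $m\ge1$. One inspector verifies it by opening room $m$. The other cannot tell $m$ guests from $m-1$ and needs room $m+1$ to be occupied. Hence $\mathsf E^kp$ holds exactly when $n\ge k+1$.

The conjunction $\mathsf E^\omega p$ of all these statements therefore holds only in the full hotel. But finitely many inspections never show that the hotel is full, so $\mathsf E\mathsf E^\omega p$ holds nowhere. Thus the fixed-point axiom $\mathsf E^\omega p\to\mathsf E\mathsf E^\omega p$ is not valid.

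### 1.3 Logical System

For a group $G$, we write $\mathsf E^\alpha_G$ for the $\alpha$-th iterate of "everyone has attainable knowledge" and $\mathsf E^\infty_G$ for the fixed point. Formula $\mathsf A_G\varphi$ says that one finite collection of evidence makes $\varphi$ common knowledge in Aumann's sense. This is a version of the shared-situation account. Formula $\mathsf O_G\varphi$ says that all the evidence does so. The infinite levels lie between these two modalities:

$$\mathsf A_G\varphi\Rightarrow\mathsf E^\infty_G\varphi\Rightarrow\cdots\Rightarrow\mathsf E^{\omega+1}_G\varphi\Rightarrow\mathsf E^\omega_G\varphi\Rightarrow\mathsf O_G\varphi.$$

For two or more agents, none of these implications can be reversed (Lemma 6). We prove the following for a fixed finite set of at least two agents.

1. A finitary system is sound and weakly complete for all these modalities together (Theorems 1 and 2). Its main new ingredient is a form of induction that we call the *Relay rule*.
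2. Validity is EXPTIME-complete, with levels presented as in Section 8 (Theorem 3).
3. The $\omega$-rule, which infers $\psi\to\mathsf E^\omega_G\varphi$ from all formulae $\psi\to\mathsf E^n_G\varphi$, needs only one explicitly specified premise (Theorem 4).
4. Already for two agents and level $\omega$, the number of premises of the Relay rule cannot be bounded, and finitely many axiom schemes cannot replace it (Theorem 5).

### 1.4 Outline

Sections 2–4 present the semantics, the system, and its soundness. Section 5 converts topological models into evidence models. Section 6 constructs the canonical model, and Section 7 proves completeness. Sections 8 and 9 treat decidability and finite axiomatizability.

## 2 Syntax and Semantics

Fix an infinite set of propositional variables and a finite set $\mathcal A$ of at least two agents. A *group* is a nonempty subset of $\mathcal A$. In subscripts we write $a$ for $\{a\}$.

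To make the language a set, fix any uncountable cardinal $\kappa$. A *level* is an ordinal below $\kappa$ or the symbol $\infty$. This symbol is greater than every ordinal, and $\alpha+\infty=\infty+\alpha=\infty$. A level is *principal* if it is $\infty$ or has the form $\omega^\gamma$ with $\gamma\ge1$. If $\lambda$ is principal and $\alpha,\beta<\lambda$, then

$$\alpha+\beta<\lambda\qquad\text{and}\qquad\alpha+\lambda=\lambda.\tag{1}$$

**Definition 1.** Formulae are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\to\varphi\mid\mathsf A_G\varphi\mid\mathsf O_G\varphi\mid\mathsf E^\alpha_G\varphi,$$
where $G$ is a group and $\alpha$ is a level. The other Boolean connectives are abbreviations.

**Definition 2.** An *evidence model* consists of a set $W$ of worlds, an evidence set $\mathcal E_a$ for each agent $a$, an equivalence relation $\sim_e$ on $W$ for each piece of evidence $e$, and a valuation $\pi$.

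These are the models of [14] with one evidence set per agent. For $F\subseteq\mathcal E_a$, let $\sim_F$ be the intersection of the relations $\sim_e$ with $e\in F$. Given a family $(F_a)_{a\in G}$ with $F_a\subseteq\mathcal E_a$, its *cells* are the classes of the least equivalence relation containing every $\sim_{F_a}$.

**Definition 3.** For $S\subseteq W$:

1. $w\in\mathsf A_GS$ if, for some family $(F_a)_{a\in G}$ of finite sets, the cell of $w$ is contained in $S$.
2. $w\in\mathsf O_GS$ if the cell of $w$ for the family $(\mathcal E_a)_{a\in G}$ is contained in $S$.
3. $\mathsf E^0_GS=S$ and $\mathsf E^{\alpha+1}_GS=\bigcap_{a\in G}\mathsf A_a\mathsf E^\alpha_GS$. If $\lambda$ is a limit ordinal or $\infty$, then $\mathsf E^\lambda_GS$ is the intersection of the sets $\mathsf E^\alpha_GS$ over all ordinals $\alpha<\lambda$.

The truth set $[\![\varphi]\!]$ is computed from $\pi$ using these operators and the Boolean operations. A formula is *valid* if it is true in every world of every evidence model.

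The cells of finite families form a base of a topology whose interior operator is $\mathsf A_G$. Hence each $\mathsf E^\alpha_G$ preserves finite intersections. The sets $\mathsf E^\alpha_GS$ decrease and eventually stabilize at $\mathsf E^\infty_GS$, the largest subset of $S$ that is open for every agent in $G$.

## 3 Axioms

Let $\mathsf M$ range over all modalities and $\lambda$ over principal levels. The axioms are the propositional tautologies and the following.

1. **Truth:** $\mathsf M\varphi\to\varphi$.
2. **Distributivity:** $\mathsf M(\varphi\to\psi)\to(\mathsf M\varphi\to\mathsf M\psi)$.
3. **Positive Introspection:** $\mathsf A_G\varphi\to\mathsf A_G\mathsf A_G\varphi$.
4. **Negative Introspection:** $\neg\mathsf O_G\varphi\to\mathsf O_G\neg\mathsf O_G\varphi$.
5. **Monotonicity:** $\mathsf A_G\varphi\to\mathsf O_G\varphi$ and, for $H\subseteq G$, the formulae $\mathsf A_G\varphi\to\mathsf A_H\varphi$, $\ \mathsf O_G\varphi\to\mathsf O_H\varphi$, and $\mathsf E^\alpha_G\varphi\to\mathsf E^\alpha_H\varphi$.
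6. **Induction:** $\mathsf O_G(\varphi\to\bigwedge_{a\in G}\mathsf O_a\varphi)\to(\varphi\to\mathsf O_G\varphi)$.
7. **Iteration:** $\mathsf E^0_G\varphi\leftrightarrow\varphi$, $\ \mathsf E^1_G\varphi\leftrightarrow\bigwedge_{a\in G}\mathsf A_a\varphi$, and $\mathsf E^\beta_G\mathsf E^\alpha_G\varphi\leftrightarrow\mathsf E^{\alpha+\beta}_G\varphi$.
8. **Limit Introspection:** $\mathsf E^\lambda_G\varphi\to\mathsf O_G\mathsf E^\lambda_G\varphi$.

The rules are Modus Ponens, Necessitation for every modality, and, for each finite $m\ge1$, the **Relay** rule with $m$ premises:

$$\frac{\chi_i\wedge\theta_i\to\varphi\wedge\mathsf E^1_G\bigvee_{j=1}^m\big(\chi_j\wedge\mathsf E^\lambda_G(\theta_i\to\theta_j)\big)\qquad(i=1,\dots,m)}{\chi_1\wedge\mathsf E^\lambda_G\theta_1\to\mathsf E^\lambda_G\varphi}.$$

We write $\vdash\varphi$ if $\varphi$ has a finite derivation.

For $m=1$ and $\theta_1=\top$, Relay is the usual induction rule for common knowledge. In general, invariant $\chi_i$ is used only while its side condition $\theta_i$ holds. It may hand over to $\chi_j$ wherever it is known at level $\lambda$ that the old side condition implies the new one.

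**Lemma 1.**

1. $\vdash\mathsf E^\beta_G\varphi\to\mathsf E^\alpha_G\varphi$ for $\alpha\le\beta$.
2. $\vdash\mathsf A_G\varphi\to\mathsf E^\infty_G\varphi$.
3. $\vdash\mathsf E^\infty_G\varphi\to\mathsf A_a\mathsf E^\infty_G\varphi$ for $a\in G$.
4. Let $a\in G$, and let $\sigma$ be $\mathsf A_G\varphi$, $\mathsf O_G\varphi$, or $\mathsf E^\lambda_G\varphi$ with $\lambda$ principal. Then $\vdash\sigma\to\mathsf O_a\sigma$ and $\vdash\neg\sigma\to\mathsf O_a\neg\sigma$.

*Proof.* For item 1, write $\beta=\alpha+\delta$ and use Iteration and Truth. Item 2 is an application of Relay with $m=1$, $\chi_1=\mathsf A_G\varphi$, and $\theta_1=\top$. Its premise follows from Truth, Positive Introspection, and Monotonicity. Item 3 follows from Iteration because $\infty+1=\infty$.

In item 4, the first implication follows by Monotonicity from, respectively, Positive Introspection, the S5 theorem $\mathsf O_G\varphi\to\mathsf O_G\mathsf O_G\varphi$, and Limit Introspection. Thus $\sigma$ is provably equivalent to $\mathsf O_a\sigma$, and Negative Introspection gives the second implication. ⊠

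A formula is *normal* if each modality $\mathsf E^\alpha_G$ in it has $|G|\ge2$ and $\alpha$ principal.

**Lemma 2.** Every formula is provably equivalent to a normal one.

*Proof.* Distributivity and Necessitation permit replacement of provable equivalents. Delete each $\mathsf E^0_G$. By Lemma 1(1,2), replace $\mathsf E^\alpha_a$ with $\mathsf A_a$ for $\alpha\ge1$. Write each remaining ordinal as a finite sum of powers of $\omega$ and split its modality by Iteration. Finally, expand each $\mathsf E^1_G$ as a conjunction. ⊠

## 4 Soundness

**Theorem 1 (soundness).** If $\vdash\varphi$, then $\varphi$ is valid.

Axioms 1–6, Modus Ponens, and Necessitation are sound by Definition 3 and the remarks after it. The equality $\mathsf E^\beta_G\mathsf E^\alpha_GS=\mathsf E^{\alpha+\beta}_GS$ holds by induction on $\beta$ for ordinals, and by stabilization if either level is $\infty$. Two cases remain.

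**Lemma 3.** Limit Introspection is valid.

*Proof.* Let $a\in G$. Since $\mathsf E^{\alpha+1}_GS\subseteq\mathsf A_a\mathsf E^\alpha_GS\subseteq\mathsf E^\alpha_GS$, we have $\mathsf E^\lambda_GS=\bigcap_{\alpha<\lambda}\mathsf A_a\mathsf E^\alpha_GS$. Each set in this intersection is a union of $\sim_{\mathcal E_a}$-classes, so the intersection is too. As this holds for every $a\in G$, the set $\mathsf E^\lambda_GS$ is a union of cells of $(\mathcal E_a)_{a\in G}$. ⊠

**Lemma 4.** The Relay rule preserves truth throughout a model.

*Proof.* Identify formulae with their truth sets and omit $G$. We show by induction on $\alpha\le\lambda$ that $\chi_i\cap\mathsf E^\alpha\theta_i\subseteq\mathsf E^\alpha\varphi$ for all $i$. The premises give the case $\alpha=0$. Limit levels and $\infty$ follow by taking intersections.

Let $\alpha<\lambda$ and $w\in\chi_i\cap\mathsf E^1\mathsf E^\alpha\theta_i$. Then $w\in\theta_i$. By premise $i$, world $w$ belongs to
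$$\mathsf E^1\bigcup_j\big(\chi_j\cap\mathsf E^\lambda(\theta_i\to\theta_j)\cap\mathsf E^\alpha\theta_i\big)\subseteq\mathsf E^1\bigcup_j(\chi_j\cap\mathsf E^\alpha\theta_j)\subseteq\mathsf E^{\alpha+1}\varphi.\qquad⊠$$

## 5 Topological Models

**Definition 4.** A *topological model* consists of a set $T$, a topology $\tau_G$ on $T$ for each group, an equivalence relation $\approx_a$ for each agent, and a valuation. We require that $\tau_G\subseteq\tau_H$ whenever $H\subseteq G$, and that each set in $\tau_a$ be a union of $\approx_a$-classes.

Here $\mathsf A_G$ is the interior operator of $\tau_G$. Modality $\mathsf O_G$ is the Kripke box of the least equivalence relation containing $\approx_a$ for all $a\in G$. The operators $\mathsf E^\alpha_G$ are defined as before.

The next proof adapts the forest construction of Naumov and Tao [14].

**Lemma 5.** A formula satisfiable in a topological model is satisfiable in an evidence model. If $T$ is countable and each $\tau_G$ has a countable base, then countably many worlds and pieces of evidence suffice.

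*Proof.* Choose a base for each $\tau_G$. A *test* is a pair $(V,n)$, where $V$ belongs to one of these bases and $n<\omega$. A world is a finite sequence $(x_0,\varepsilon_1,x_1,\dots,\varepsilon_k,x_k)$ with all $x_i\in T$, in which each label $\varepsilon_i$ has one of two forms.

* It is $(a,*)$, and $x_{i-1}\approx_ax_i$.
* It is $(a,F)$ for a finite set $F$ of tests, and it has a *witness*. This is a group $G$ such that the last $|G|$ labels up to and including $\varepsilon_i$ are the labels $(b,F)$, $b\in G$, in some order, and such that $x_i\in V$ whenever $(V,n)\in F$ and $x_{i-1}\in V\in\tau_G$.

The worlds form a forest under extension. Let $hd(w)$ be the last point of $w$, and pull the valuation back along the surjection $hd$.

Let $\mathcal E_a$ consist of the pairs $(a,e)$ with $e$ a test. An edge *hides* $(a,e)$ if its label is $(a,*)$, or is $(a,F)$ with $e\in F$. Two worlds are $\sim_{(a,e)}$-related if they are joined by a path of edges that hide $(a,e)$.

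Inverse images commute with all intersections. It therefore suffices to show that $hd^{-1}$ commutes with $\mathsf O_H$ and $\mathsf A_H$.

Two worlds are $\sim_{\mathcal E_a}$-related exactly when they are joined by $(a,*)$-edges, as one sees by taking a test that occurs in neither. Hence $hd$ maps each $\sim_{\mathcal E_a}$-class onto an $\approx_a$-class. This settles $\mathsf O_H$.

Suppose that $hd(w)\in V\subseteq S$ for a basic set $V\in\tau_H$. Choose a test $e=(V,n)$ not occurring in $w$, and put $F_a=\{(a,e)\}$ for $a\in H$. The cell of $w$ is a subtree whose root $w'$ is a prefix of $w$. A $*$-edge of this subtree preserves membership in $V$ in both directions, because $V\in\tau_a$ for $a\in H$. Only such edges lie between $w'$ and $w$, so $hd(w')\in V$.

Consider any other edge of the subtree, with label $(a,F)$ and witness $G$. The $|G|$ labels involved all contain $e$, so none occurs in $w'$. Their edges thus lie in the subtree, which gives $G\subseteq H$ and $V\in\tau_G$. Hence this edge preserves membership in $V$ in the direction away from the root. The whole cell is therefore contained in $hd^{-1}(S)$.

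Conversely, suppose that the cell of $w$ for a finite family $(F_a)_{a\in H}$ is contained in $hd^{-1}(S)$. Let $F$ be the set of tests used in the family, and let $x=hd(w)$. Let $U$ be the intersection of all $V$ such that $x\in V\in\tau_H$ and $(V,n)\in F$ for some $n$. This is a $\tau_H$-neighbourhood of $x$. Given $y\in U$, extend $w$ by edges labelled $(b,F)$, $b\in H$. Let the last edge lead to $y$, with witness $H$, and the others to $x$, with singleton witnesses. The resulting world lies in the cell of $w$, so $y\in S$. Thus $U\subseteq S$. ⊠

The following lemma is the counterpart in our semantics of the separations in [4, 7].

**Lemma 6.** Let $|G|\ge2$ and let $\alpha<\beta$ be levels. None of $\mathsf E^\alpha_Gp\to\mathsf E^\beta_Gp$, $\ \mathsf O_Gp\to\mathsf E^1_Gp$, and $\mathsf E^\infty_Gp\to\mathsf A_Gp$ is valid.

*Proof.* We use topological models in which every $\approx_c$ is equality and every group of at least two agents has the trivial topology. Two points with discrete individual topologies refute the third formula.

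For the others, choose distinct $a,b\in G$. Let $T$ consist of the pairs $(x,y)$ of ordinals below $\kappa$ with $x\le y+1$ and $y\le x+1$. Let the sets $\{x>\delta\}$ generate $\tau_a$ and the sets $\{y>\delta\}$ generate $\tau_b$. Give the other agents the discrete topology. Put $S_\delta=\{\min(x,y)\ge\delta\}$ and $\pi(p)=S_1$.

For $\delta\ge1$, the interiors of $S_\delta$ for $a$ and $b$ are $\{x>\delta\}$ and $\{y>\delta\}$. Hence $\mathsf E^\alpha_GS_1=S_{1+\alpha}$ for $\alpha<\kappa$, while $\mathsf E^\infty_GS_1=\varnothing$ and $\mathsf O_GS_1=S_1$. Apply Lemma 5. ⊠

## 6 Canonical Model

**Theorem 2 (completeness).** Every consistent formula $\varphi_0$ is satisfiable in an evidence model. If all ordinals in $\varphi_0$ are countable, then the model can have countably many worlds and pieces of evidence.

The proof passes through a finite object, called a certificate. A certificate is not itself a model, since in a finite model all infinite levels coincide. We turn it into a model by attaching ordinal counters. Such counters are familiar from the $\mu$-calculus [17, 9]. Here each agent has her own counters, and they help to define her topology.

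By Lemma 2, assume that $\varphi_0$ is normal. Let $\Sigma$ be the set of its subformulae. A *type* is a set $t\subseteq\Sigma$ that obeys the truth tables for the negations and implications in $\Sigma$ and contains $\psi$ whenever it contains a formula $\mathsf M\psi$.

Let $\Sigma_H$ consist of the formulae $\mathsf A_G\psi\in\Sigma$ with $H\subseteq G$ and, if $|H|=1$, also the formulae $\mathsf E^\infty_G\psi\in\Sigma$ with $H\subseteq G$. Write $t\equiv_au$ if types $t$ and $u$ agree on every formula in $\Sigma$ that begins with a modality whose group contains $a$.

A *promise* is a formula $q=\mathsf E^{\lambda_q}_{G_q}\psi_q$ in $\Sigma$ with $\lambda_q\ne\infty$. Let $P(t)$ be the set of promises in $t$. For a set $J$ of promises, put
$$J_H=\{q\in J\mid H\subseteq G_q\},\qquad J_H^{>\lambda}=\{q\in J_H\mid\lambda_q>\lambda\},$$
and define $J_H^{\ge\lambda}$ similarly.

A promise that is true at a point can be false at points arbitrarily close to it, although it still constrains them. A certificate records these inherited promises alongside the type.

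**Definition 5.** Let $\mathcal C$ be a set of pairs $(t,J)$, where $t$ is a type, $J\supseteq P(t)$ is a set of promises, and $\psi_q\in t$ for all $q\in J$. Type $u$ *carries* $K$ if $(u,J)\in\mathcal C$ for some $J\supseteq K$. The set $\mathcal C$ is a *certificate* if each $(t,J)\in\mathcal C$ satisfies the following conditions.

**(C1)** If $\mathsf A_H\psi\in\Sigma\setminus t$, then there is a type $u\supseteq t\cap\Sigma_H$ with $\psi\notin u$ that carries $J_H$ if $|H|=1$, and carries $\varnothing$ otherwise.

**(C2)** Let $\mathsf O_H\psi\in\Sigma\setminus t$. Put $K=J_H$ if $|H|=1$, and $K=J_H^{>\omega}$ otherwise. There are types $t=t_0,\dots,t_n$, all carrying $K$, such that $\psi\notin t_n$ and each two consecutive types are $\equiv_a$-related for some $a\in H$.

**(C3)** Let $\mathsf E^\lambda_H\psi\in\Sigma\setminus t$. Put $L(u)=P(u)_H^{\ge\lambda}$. A *step* leads from $(u,K)$ to $(v,K\cup L(v))$ if, for some $a\in H$,
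$$u\cap\Sigma_a\subseteq v\qquad\text{and}\qquad v\text{ carries }K\cup P(u)_a.$$
A finite, possibly empty, sequence of steps leads from $(t,J_H^{>\lambda}\cup L(t))$ to a pair whose type omits $\psi$.

Every pair $(u,K)$ reached in (C3) satisfies $L(u)\subseteq K=K_H$. Also, a type $u$ that carries $K$ carries $K\cup P(u)$.

Fix a certificate $\mathcal C$.

**Definition 6.** A *state* is a pair $(t,r)$, where $t$ is a type and $r$ assigns an ordinal $r_a(q)$ to each agent $a$ and promise $q$, subject to the following conditions.

**(S1)** If $a\notin G_q$, then $r_a(q)=0$. If $a\in G_q$, then $r_a(q)=\lambda_q$ when $q\in t$, and $r_a(q)<\lambda_q$ when $q\notin t$.

**(S2)** $r_a(q)\le r_b(q)+1$ for all $a,b\in G_q$.

**(S3)** Type $t$ carries $\operatorname{supp}r=\bigcup_a\operatorname{supp}r_a$, where $\operatorname{supp}r_a=\{q\mid r_a(q)>0\}$.

The *default* counters of $t$ have value $\lambda_q$ if $q\in t$ and $a\in G_q$, and value $0$ otherwise. Each type occurring in $\mathcal C$ forms a state with its default counters.

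**Definition 7.** The points of the *canonical model* of $\mathcal C$ are the states.

1. Topology $\tau_H$ is generated by the sets $\{(t,r)\mid\sigma\in t\}$ for $\sigma\in\Sigma_H$ and, if $H=\{a\}$, also by all sets $\{(t,r)\mid r_a(q)>\beta\}$.
2. $(t,r)\approx_a(u,s)$ if $t\equiv_au$ and $r_a=s_a$.
3. Variable $p$ is true at $(t,r)$ if $p\in t$.

This is a topological model, since $\Sigma_G\subseteq\Sigma_H$ for $H\subseteq G$ and each generator of $\tau_a$ is a union of $\approx_a$-classes.

## 7 Completeness

We first obtain a certificate from maximal consistent sets. We then prove a truth lemma for the canonical model of any certificate.

The *approximants* of a promise $q$ are the formulae $\mathsf E^\alpha_{G_q}\psi_q$ with $\alpha<\lambda_q$. For a maximal consistent set $X$, let $J(X)$ be the set of promises all of whose approximants belong to $X$. Write $X\,R_{\mathsf M}\,Y$ if $\{\chi\mid\mathsf M\chi\in X\}\subseteq Y$. As in every normal modal logic, $\mathsf M\chi\in X$ if and only if $\chi$ belongs to all maximal consistent $Y$ with $X\,R_{\mathsf M}\,Y$.

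**Lemma 7.** Let $X$ and $Y$ be maximal consistent sets.

1. If $X\,R_{\mathsf A_H}Y$, then $X\cap\Sigma_H\subseteq Y$.
2. If $X\,R_{\mathsf A_a}Y$, then $J(X)_a\subseteq J(Y)$.
3. If $X\,R_{\mathsf O_a}Y$, then $X\cap\Sigma\equiv_aY\cap\Sigma$ and $J(X)_a\subseteq J(Y)$.
4. Let $\lambda$ be principal and $q\in J(X)_H^{>\lambda}\cup P(X\cap\Sigma)_H^{\ge\lambda}$. Then $\mathsf E^\lambda_H\theta\in X$ for every approximant $\theta$ of $q$.
5. If $X\,R_{\mathsf O_H}Y$, then $J(X)_H^{>\omega}\subseteq J(Y)$.

*Proof.* Each $\sigma\in\Sigma_H$ satisfies $\vdash\sigma\to\mathsf A_H\sigma$, by Positive Introspection and Monotonicity or by Lemma 1(3). This gives item 1. Item 2 follows from $\vdash\mathsf E^{\alpha+1}_G\psi\to\mathsf A_a\mathsf E^\alpha_G\psi$ for $a\in G$. Item 3 follows from Lemma 1(4), item 2, and the inclusion $R_{\mathsf O_a}\subseteq R_{\mathsf A_a}$.

For item 4, let $q=\mathsf E^\mu_G\psi$ and $\theta=\mathsf E^\alpha_G\psi$. If $q\in J(X)$ and $\mu>\lambda$, then $\alpha+\lambda<\mu$ by (1), so $\mathsf E^\lambda_G\theta$ is equivalent to an approximant of $q$. If $q\in X$ and $\mu\ge\lambda$, then $\alpha+\mu=\mu$ gives $\mathsf E^\mu_G\theta\in X$. In either case $\mathsf E^\lambda_H\theta\in X$. Item 5 follows from item 4 with $\lambda=\omega$, Limit Introspection, and Truth. ⊠

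**Lemma 8.** The pairs $(X\cap\Sigma,J(X))$, where $X$ is maximal consistent, form a certificate.

*Proof.* These pairs have the form required by Definition 5, by Truth and Lemma 1(1). Fix $X$, and put $t=X\cap\Sigma$ and $J=J(X)$. For a type $u$, let $\hat u$ be the conjunction of the members of $u$ and the negations of the other members of $\Sigma$.

**(C1)** Choose $Y$ with $X\,R_{\mathsf A_H}Y$ and $\psi\notin Y$, and apply Lemma 7(1,2).

**(C2)** Let $\mathcal Y=\{Y\mid X\,R_{\mathsf O_H}Y\}$. This set contains $X$. It is closed under $R_{\mathsf O_a}$ for $a\in H$, because $\vdash\mathsf O_H\chi\to\mathsf O_H\mathsf O_a\chi$. By Lemma 7(3,5), the types of its members carry $K$.

Let $U$ be the set of types reachable from $t$ by relations $\equiv_a$, $a\in H$, through types of members of $\mathcal Y$. Put $\chi=\bigvee_{u\in U}\hat u$. By Lemma 7(3), every member of $\mathcal Y$ contains $\chi\to\bigwedge_{a\in H}\mathsf O_a\chi$. Since $\chi\in X$, the Induction axiom gives $\mathsf O_H\chi\in X$. As $\mathsf O_H\psi\notin X$, some type in $U$ omits $\psi$.

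**(C3)** Put $K_0=J_H^{>\lambda}\cup L(t)$. Let $\mathcal N$ be the finite set of pairs reachable by steps from $(t,K_0)$, and suppose that all their types contain $\psi$. For $(u,K)\in\mathcal N$, let $V(u,K)$ be the set of types of the pairs reached from it in one step.

Suppose that a maximal consistent set $Y$ contains $\hat u$ and all approximants of the promises in $K$. Let $a\in H$ and $Y\,R_{\mathsf A_a}Z$. By Lemma 7(1,2), the type of $Z$ includes $u\cap\Sigma_a$ and carries $K\cup P(u)_a$. It therefore belongs to $V(u,K)$. Thus $Y$ contains $\mathsf E^1_H\bigvee_{v\in V(u,K)}\hat v$.

Since this holds for every such $Y$, the last formula is derivable from $\hat u$ and finitely many of the approximants. The approximants of one promise are linearly ordered by strength, and $\mathcal N$ is finite. So we can choose one approximant $\theta_q$ of each promise $q$ such that, with $\theta_K=\bigwedge_{q\in K}\theta_q$,
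$$\vdash\hat u\wedge\theta_K\to\psi\wedge\mathsf E^1_H\bigvee_{v\in V(u,K)}\hat v\qquad\text{for all }(u,K)\in\mathcal N.\tag{2}$$
Lemma 7(4) gives $\vdash\hat v\to\mathsf E^\lambda_H\theta_{L(v)}$, and hence
$$\vdash\hat v\to\mathsf E^\lambda_H(\theta_K\to\theta_{K\cup L(v)}).\tag{3}$$

Statements (2) and (3) yield the premises of Relay for the pairs of formulae $(\hat u,\theta_K)$, indexed by $\mathcal N$. Therefore $\vdash\hat t\wedge\mathsf E^\lambda_H\theta_{K_0}\to\mathsf E^\lambda_H\psi$. The antecedent belongs to $X$ by Lemma 7(4). This contradicts $\mathsf E^\lambda_H\psi\notin t$. ⊠

From now on we work in the canonical model of an arbitrary certificate.

**Lemma 9.** Let $(t,r)$ be a state, and let $u\supseteq t\cap\Sigma_a$ be a type that carries $\operatorname{supp}r_a$. Every $\tau_a$-neighbourhood of $(t,r)$ contains a state $(u,s)$ such that, for each promise $q\notin u$:

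1. $s_a(q)\le r_a(q)$;
2. for each $b\ne a$, either $s_b(q)<r_a(q)$ or $s_b(q)=0$.

*Proof.* There are ordinals $\beta_q<r_a(q)$, for $q\in\operatorname{supp}r_a$, such that the neighbourhood contains every state $(u,s)$ with $s_a(q)>\beta_q$ for all these $q$. For $q\in\operatorname{supp}r_a\setminus u$, put
$$s_a(q)=\beta_q+1,\qquad s_b(q)=\beta_q\quad\text{for }b\in G_q\setminus\{a\}.$$
Give all remaining counters their default values for $u$. Condition (S1) holds because each $\lambda_q$ is a limit ordinal, and (S2) is immediate. Condition (S3) holds because $\operatorname{supp}s\subseteq\operatorname{supp}r_a\cup P(u)$. The state lies in the neighbourhood and satisfies both items. ⊠

Let $\mathrm{cl}^\alpha_H$ be the Boolean dual of $\mathsf E^\alpha_H$. Thus $\mathrm{cl}^1_HS$ is the union of the $\tau_a$-closures of $S$ for $a\in H$. These operators are monotone, increase with $\alpha$, and satisfy $\mathrm{cl}^\beta_H\mathrm{cl}^\alpha_H=\mathrm{cl}^{\alpha+\beta}_H$.

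For a function $h$ from promises to ordinals, let $B(t,h)$ be the set of states $(t,r)$ with $r_a(q)\le h(q)$ for all agents $a$ and all $q\notin t$. The next lemma shows that an inherited promise can be run down to zero without changing the type.

**Lemma 10.** Let $|H|\ge2$, let $q\notin t$ be a promise, and let $h'$ agree with $h$ except that $h'(q)=0$. Then
$$B(t,h)\subseteq\mathrm{cl}^{h(q)+1}_HB(t,h').$$
If $H\not\subseteq G_q$, then $B(t,h)\subseteq\mathrm{cl}^1_HB(t,h')$.

*Proof.* We prove by induction on $\beta$ that, if $(t,r)\in B(t,h)$ and $r_a(q)=\beta$ for some $a\in H$, then $(t,r)\in\mathrm{cl}^{\beta+1}_HB(t,h')$.

Lemma 9 with $u=t$ provides a state $(t,s)\in B(t,h)$ in each $\tau_a$-neighbourhood of $(t,r)$. If $\beta=0$, then this state is in $B(t,h')$. If $\beta>0$, then $s_b(q)<\beta$ for any $b\in H\setminus\{a\}$, and the induction hypothesis puts the state in $\mathrm{cl}^\beta_HB(t,h')$. In both cases, $(t,r)$ lies in the $\tau_a$-closure of $\mathrm{cl}^\beta_HB(t,h')$.

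The first assertion follows because $\beta\le h(q)$. For the second, take $a\in H\setminus G_q$, so that $\beta=0$. ⊠

Let $Z(u,K)$ be the set of states $(u,s)$ with $\operatorname{supp}s\subseteq K\cup P(u)$.

**Lemma 11.** In the notation of (C3), suppose that $L(u)\subseteq K$ and that a step leads from $(u,K)$ to $(v,K')$. Then $Z(u,K)\subseteq\mathrm{cl}^\alpha_HZ(v,K')$ for some ordinal $\alpha<\lambda$. If $\lambda=\omega$, one can take $\alpha=|\Sigma|+1$.

*Proof.* Let $a$ be the agent used in the step. Put $h(q)=\lambda_q$ for $q\in K\cup P(u)$, and $h(q)=0$ otherwise. For $(u,s)\in Z(u,K)$, we have $\operatorname{supp}s_a\subseteq K\cup P(u)_a$, and $v$ carries this set. Lemma 9 gives $Z(u,K)\subseteq\mathrm{cl}^1_HB(v,h)$.

Each $q\in P(u)\setminus(K\cup v)$ lies outside $L(u)$. Hence $H\not\subseteq G_q$ or $\lambda_q<\lambda$. Apply Lemma 10 to these promises one at a time. Each application uses an exponent below $\lambda$, and the final set is contained in $Z(v,K)\subseteq Z(v,K')$. By (1), the sum of the exponents is below $\lambda$. If $\lambda=\omega$, then $\lambda_q<\lambda$ is impossible, so each application uses exponent $1$. ⊠

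**Lemma 12.** For each $\sigma\in\Sigma$ and each state $(t,r)$, formula $\sigma$ is true at $(t,r)$ if and only if $\sigma\in t$.

*Proof.* We use induction on $\sigma$. Variables and Boolean connectives are immediate.

**Case I:** $\sigma=\mathsf A_H\psi$. The states whose types contain $\sigma$ form a $\tau_H$-open subset of $[\![\psi]\!]$, so $\sigma$ is true at all of them.

Suppose that $\sigma\notin t$. Choose $(t,J)\in\mathcal C$ with $\operatorname{supp}r\subseteq J$, and take $u$ from (C1). Every $\tau_H$-neighbourhood of $(t,r)$ contains a state of type $u$. For $|H|=1$ this follows from Lemma 9, and for $|H|\ge2$ the default state of $u$ will do. Since $\psi\notin u$, formula $\sigma$ is false at $(t,r)$.

**Case II:** $\sigma=\mathsf O_H\psi$. If $\sigma\in t$, then $\sigma$, and hence $\psi$, belongs to the type of every state reached by relations $\approx_a$ with $a\in H$.

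Suppose that $\sigma\notin t$. Choose $J$ as in Case I, and take $K$ and $t_0,\dots,t_n$ from (C2). Let $r^i$ agree with $r$ on the promises in $K$ and with the default counters of $t_i$ elsewhere. Every $q\in K$ has $H\subseteq G_q$, so all the $t_i$ agree on $q$. Hence each $(t_i,r^i)$ is a state, and $t_i\equiv_at_{i+1}$ implies $(t_i,r^i)\approx_a(t_{i+1},r^{i+1})$.

It remains to connect $(t,r)$ to $(t,r^0)$. For this we reset the counters of each $q\in\operatorname{supp}r\setminus(K\cup t)$ to zero. If there is $a\in H\setminus G_q$, one $\approx_a$-move does so. Otherwise $|H|\ge2$ and $\lambda_q=\omega$, so the counters of $q$ are finite. For any $a\in H$, an $\approx_a$-move can replace the counters of all agents in $G_q\setminus\{a\}$ by $\max(r_a(q)-1,0)$. Alternating between two agents of $H$ reaches zero in finitely many moves. Thus $(t,r)$ is connected to $(t_n,r^n)$, where $\psi$ is false.

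**Case III:** $\sigma=\mathsf E^\lambda_H\psi$ and $\sigma\in t$. If $\lambda=\infty$, the states whose types contain $\sigma$ form a subset of $[\![\psi]\!]$ that is open for every $a\in H$. This subset is contained in $\mathsf E^\infty_H[\![\psi]\!]$.

Otherwise $\sigma$ is a promise. We prove by induction on $\beta$ that, for all states $(u,s)$ and all $a\in H$,
$$s_a(\sigma)>\beta\quad\text{implies}\quad(u,s)\in\mathsf E^\beta_H[\![\psi]\!].$$
For $\beta=0$, condition (S3) gives $\psi\in u$. Limit stages are immediate. If $s_a(\sigma)>\beta+1$, then (S2) gives $s_b(\sigma)>\beta$ for every $b\in H$. The states satisfying this last inequality form a $\tau_b$-open set, which is contained in $\mathsf E^\beta_H[\![\psi]\!]$ by the induction hypothesis. This completes the induction. Since $r_a(\sigma)=\lambda$, we obtain $(t,r)\in\mathsf E^\lambda_H[\![\psi]\!]$.

**Case IV:** $\sigma=\mathsf E^\lambda_H\psi$ and $\sigma\notin t$. Choose $J$ as before. Put $K_0=J_H^{>\lambda}\cup L(t)$ and $h(q)=\max_ar_a(q)$. For each $q\in\operatorname{supp}r\setminus(K_0\cup t)$, either $H\not\subseteq G_q$ or $h(q)<\lambda_q\le\lambda$. Applying Lemma 10 to these promises gives $(t,r)\in\mathrm{cl}^\alpha_HZ(t,K_0)$ for some $\alpha<\lambda$.

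Now apply Lemma 11 to each of the finitely many steps provided by (C3). The last type omits $\psi$. By (1), we get $(t,r)\in\mathrm{cl}^\beta_H[\![\neg\psi]\!]$ for some $\beta<\lambda$. Hence $\sigma$ is false at $(t,r)$. ⊠

*Proof of Theorem 2.* Extend $\{\varphi_0\}$ to a maximal consistent set $X$. By Lemmas 8 and 12, formula $\varphi_0$ is true at the default state of $X\cap\Sigma$. If the ordinals in $\varphi_0$ are countable, then there are countably many states and each topology has a countable base. Apply Lemma 5. ⊠

The system is also sound and complete for topological models, by Lemma 5 and the construction above. In the sublanguage with only the modalities $\mathsf A_a$ and $\mathsf E^\alpha_G$, the completeness proof uses only the axioms and rules written in that sublanguage. These therefore axiomatize iterated common knowledge over all sets with one topology per agent.

## 8 Decidability and the ω-Rule

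As input, an ordinal level is written as a sum $\omega^{\gamma_1}+\dots+\omega^{\gamma_k}$ with repeated terms written out. The exponents may be arbitrary names. The input specifies how they compare with each other and with $0$ and $1$.

**Theorem 3.** For this presentation of levels, validity is EXPTIME-complete.

*Proof.* With common subformulae shared, the conversion of Lemma 2 takes polynomial time and produces linearly many subformulae. By Theorem 1 and Lemmas 5, 8, and 12, a normal formula is satisfiable exactly when it belongs to a type occurring in a certificate.

We compute the largest certificate by elimination, in the manner of Pratt [15]. Start with all pairs of the form allowed by Definition 5; there are at most $4^{|\Sigma|}$. Repeatedly delete a pair that violates (C1), (C2), or (C3) relative to the current set. These conditions are monotone in the set, so no member of any certificate is ever deleted. Each test is a search in a graph of exponential size and uses only comparisons of levels. This proves the upper bound.

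The fragment with modalities $\mathsf O_a$ and $\mathsf O_{\mathcal A}$ is multi-agent S5 with common knowledge, since an S5 model is an evidence model with one piece of evidence per agent. Its validity problem is EXPTIME-hard for two or more agents [6]. ⊠

**Theorem 4.** Let $\neg(\psi\to\mathsf E^\omega_G\varphi)$ be a normal formula with $m$ subformulae, and let $N=(m+1)^22^m$. If $\vdash\psi\to\mathsf E^N_G\varphi$, then $\vdash\psi\to\mathsf E^\omega_G\varphi$.

*Proof.* Suppose that the conclusion is not provable. By Lemma 8, some certificate contains a pair $(t,J)$ with $\psi\in t$ and $\mathsf E^\omega_G\varphi\notin t$. Take a shortest sequence given by (C3). Its second components form an increasing chain, so it has at most $(m+1)2^m$ pairs.

The default state of $t$ belongs to $Z(t,K)$ for every $K$. By Lemmas 11 and 12, this state satisfies $\psi$ and lies in $\mathrm{cl}^N_G[\![\neg\varphi]\!]$. By Lemma 5 and Theorem 1, formula $\psi\to\mathsf E^N_G\varphi$ is not provable. ⊠

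## 9 No Finite Axiomatization

Fixed-point common knowledge can be axiomatized by finitely many schemes, with an induction axiom as in dynamic logic [10, 11]. This is impossible for iterated common knowledge.

**Theorem 5.** Let $\mathcal A=\{a,b\}$. For every $m$, some valid formula containing only the modalities $\mathsf A_a$, $\mathsf A_b$, and $\mathsf E^\omega_{\mathcal A}$ has no derivation in which each use of Relay has at most $m$ premises. Consequently, no finite set of valid schemes derives all valid formulae of this fragment using tautologies, Modus Ponens, and Necessitation.

Fix $n>m\ge1$. We build a general frame, that is, a Kripke frame with an algebra of admissible sets [5]. It will validate the restricted system and refute a theorem of the full system.

**Points.** The *hubs* are $s,z,y,u_1,\dots,u_n,v_1,\dots,v_n$. The *links* between them are
$$s\rightsquigarrow z,\qquad s\rightsquigarrow u_i,\qquad z\rightsquigarrow v_i,\qquad v_i\rightsquigarrow y,\qquad u_i\rightsquigarrow v_j\quad(i\ne j).$$
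For each hub $h\ne s$, add an *entry ray* of new points $h^{-k}$. For each link $g\rightsquigarrow h$, add an *exit ray* of new points $(gh)^k$. Their arrows are
$$\cdots\to h^{-2}\to h^{-1}\to h\qquad\text{and}\qquad g\to(gh)^1\to(gh)^2\to\cdots.$$
Both rays have *target* $h$. Hubs and ray points are *ordinary*. Finally, add *special* points $o,e_0,\dots,e_n$ with arrows $o\to e_i\to s$.

The hubs and $o$ are even, the points $e_i$ are odd, and a ray point has the parity of its superscript. Every arrow changes parity.

The *block* of a hub consists of the hub, its entry ray if it has one, and the exit rays of the links leaving it. Blocks are closed under arrows. For a set $P$ of hubs, let $[P]$ be the union of their blocks. Call $P$ *connected* if it contains $s$ and each of its members is reachable from $s$ by links within $P$. Put
$$Q=\{\text{all hubs except }z\},\qquad Q_0=\{\text{all hubs except }y\},\qquad Q_i=\{s,z,u_i,v_i,y\}\quad(i\ge1).$$
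The sets $Q_0,\dots,Q_n$ and $Q\cap Q_0$ are connected.

**Admissible sets.** A set $S$ is *admissible* if, for each hub $h\ne s$, there is a set of parities such that all but finitely many points on the rays with target $h$ belong to $S$ exactly when they have one of these parities. Admissible sets form a Boolean algebra containing the finite sets. They have the following property.

> $(*)$ Let $S$ be admissible, let $S\cap[P]$ be closed under arrows, and let $h\in P$. If $S\cap[P]$ meets an exit ray with target $h$, then $S$ contains the block of $h$.

Indeed, $S$ contains a tail of that exit ray. It therefore contains all sufficiently remote points of the entry ray of $h$, from which arrows reach the entire block.

**Modalities.** A *jump* leads from any point on an exit ray with target $h$ to any point in the block of $h$. Let $\preceq$ be the reflexive transitive closure of arrows and jumps, and let $\mathsf C$ be its box. Let $\mathsf I$ be the box of the relation $R$ given by
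$$R[o]=\{o,e_0,\dots,e_n\}\cup[Q],\qquad R[e_i]=\{e_i\}\cup[Q_i],$$
and by $R[x]=\{x'\mid x\preceq x'\}$ for ordinary $x$.

Interpret $\mathsf A_a$ as the box of the reflexive closure of the arrows leaving even points, and $\mathsf A_b$ likewise for odd points. Put $\mathsf ES=\mathsf A_aS\cap\mathsf A_bS$. Interpret the remaining modalities as follows.

* Every $\mathsf O_G$ and $\mathsf E^0_G$ is the identity.
* For an agent $c$ and $\alpha\ge1$, modality $\mathsf E^\alpha_c$ is $\mathsf A_c$.
* For finite $k$ and $l$, modality $\mathsf E^{\omega\cdot k+l}_{\mathcal A}$ is $\mathsf E^l\mathsf I^k$.
* Modalities $\mathsf A_{\mathcal A}$ and $\mathsf E^\alpha_{\mathcal A}$ for $\alpha\ge\omega^2$ are $\mathsf C$.

**Lemma 13.** These operators preserve admissibility, and all axioms hold under admissible valuations.

*Proof.* A remote ray point has exactly one arrow, leading to a point of opposite parity on the same ray. Hence $\mathsf A_a$ and $\mathsf A_b$ preserve admissibility.

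Let $S$ be admissible. If $S$ contains everything $\preceq$-reachable from the block of $h$, then it contains all but finitely many points of each ray with target $h$, and so does $\mathsf CS$. Otherwise, $\mathsf CS$ contains only finitely many points of these rays. Thus $\mathsf CS$ is admissible. So is $\mathsf IS$, which differs from it only at special points.

All the relations are reflexive and contained in the preorder $\preceq$. Those for $\mathsf A_a$ and $\mathsf A_b$ are transitive because arrows change parity. Each $R[x]$ is closed under arrows, so $\mathsf I\mathsf E=\mathsf I$ and $\mathsf IS\subseteq\mathsf ES$. Also, $\mathsf C$ absorbs every operator on either side. These facts give Truth, Positive Introspection, Monotonicity, and Iteration. Distributivity holds for all boxes. The remaining axioms hold because $\mathsf O_G$ is the identity. ⊠

**Lemma 14.** Under an admissible valuation, Relay with at most $m$ premises preserves truth at all points.

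*Proof.* Assume the premises, and identify formulae with their truth sets.

If $G=\{c\}$ and $x\in\chi_1\cap\mathsf A_c\theta_1$, then premise $1$ puts each $c$-successor of $x$ in some $\chi_j\cap\theta_j$, and hence in $\varphi$.

If the modality of the rule is $\mathsf C$, then $\bigcup_j(\chi_j\cap\mathsf C\theta_j)$ is an admissible subset of $\varphi$ that is closed under arrows. By $(*)$, it is closed under jumps too, which gives the conclusion. The same argument handles $\mathsf I$ at ordinary points. It remains to treat $\mathsf I$ at special points.

*Claim.* If $e_i\in\chi_k\cap\theta_k$, the set $P$ is connected, and $[P]\subseteq\theta_k$, then $\{e_i\}\cup[P]\subseteq\varphi$.

To prove this, put $S=\bigcup_j(\chi_j\cap\mathsf I(\theta_k\to\theta_j))$. Premise $k$ gives $e_i\in\varphi$ and $s\in S$. Let $x\in S\cap[P]$, with index $j$. Then $x\in\chi_j\cap\theta_j\subseteq\varphi$. If $x\to x'$, then premise $j$ puts $x'$ in some $\chi_l\cap\mathsf I(\theta_j\to\theta_l)$. Since $R[x']\subseteq R[x]$, we also have $x'\in\mathsf I(\theta_k\to\theta_j)$, so $x'\in S$. Thus $S\cap[P]$ is closed under arrows and contains the block of $s$. Applying $(*)$ along the links of $P$ gives $[P]\subseteq S$, and the claim follows.

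The claim with $k=1$ and $P=Q_i$ proves the conclusion of the rule at $e_i$.

Now let $o\in\chi_1\cap\mathsf I\theta_1$. Then $o\in\varphi$, and each $e_i$ belongs to $\chi_{k(i)}\cap\mathsf I(\theta_1\to\theta_{k(i)})$ for some $k(i)\le m$. Therefore
$$\theta_{k(i)}\supseteq R[o]\cap R[e_i]=\{e_i\}\cup[Q\cap Q_i].$$
The claim with $P=\{s\}$ puts every $e_i$ in $\varphi$. With $i=0$ and $P=Q\cap Q_0$, it puts all of $[Q]$ in $\varphi$ except possibly the block of $y$. Since $n>m$, there are distinct $i,j\ge1$ with $k(i)=k(j)$. The claim then applies to the connected set $\{s,u_i,v_j,y\}$ and covers that last block. Hence $o\in\mathsf I\varphi$. ⊠

**Lemma 15.** Some theorem containing only $\mathsf A_a$, $\mathsf A_b$, and $\mathsf E^\omega_{\mathcal A}$ is false at $o$ under an admissible valuation.

*Proof.* In formulae, write $\mathsf I$ for $\mathsf E^\omega_{\mathcal A}$ and $\mathsf E\chi$ for $\mathsf A_a\chi\wedge\mathsf A_b\chi$. For variables $p,q,p_0,\dots,p_n$, put
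$$\gamma_i=(p_i\to\mathsf Ep_i),\qquad\sigma=\Big(p\to\mathsf E\big(p\vee\bigvee_{i=0}^n(p_i\wedge\mathsf I(q\to\gamma_i))\big)\Big).$$
Relay with the $n+2$ pairs $(p,q\wedge\sigma)$ and $(p_i,\gamma_i)$ derives
$$p\wedge\mathsf I(q\wedge\sigma)\to\mathsf I(p\vee p_0\vee\dots\vee p_n).\tag{4}$$

Let $p$ be true only at $o$, let $q$ be false only at $z$, and let $p_0$ be false only at $y$. For $i\ge1$, let $p_i$ be false exactly at $v_i$, at $y$, and on the rays with these two targets. This valuation is admissible.

Formula $\gamma_0$ fails only at $y^{-1}$, which is outside $R[e_0]$. For $i\ge1$, formula $\gamma_i$ fails only at $z$ and at the hubs $u_j,v_j$ with $j\ne i$. Of these, only $z$ is in $R[e_i]$. Hence $p_i\wedge\mathsf I(q\to\gamma_i)$ holds at $e_i$ for every $i$, so $\sigma$ holds everywhere. Since $z\notin R[o]$, the antecedent of (4) is true at $o$. Its consequent is false there because $y\in R[o]$. ⊠

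*Proof of Theorem 5.* Lemmas 13–15 and Theorem 1 give the first assertion. For the second, represent each of the finitely many schemes by a valid formula with propositional variables. By Theorem 2, these formulae have derivations, and some $m$ bounds the number of premises in all their uses of Relay. Substitution, Modus Ponens, and Necessitation preserve derivability with this bound. So the schemes do not derive (4) for $n>m$. ⊠

## 10 Conclusion

When knowledge rests on finite evidence, the iterated definition of common knowledge has a logic different from that of the fixed point. For finitely many agents, this logic has a finitary complete system covering all the ordinal levels, and the same complexity as ordinary common knowledge. It has no axiomatization by finitely many schemes with only Modus Ponens and Necessitation. Weak completeness is the most a finitary system can achieve here, since $\{\mathsf E^n_Gp\mid n<\omega\}\cup\{\neg\mathsf E^\omega_Gp\}$ is unsatisfiable, although for $|G|\ge2$ each of its finite subsets is satisfiable.

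Our results concern arbitrary evidence models. The hotel of Section 1.2 is also compact: each inspection has finitely many outcomes, and every finitely consistent collection of outcomes occurs in some world. We leave open the axiomatization and decidability of the hierarchy over compact evidence models.

## References

[1] R. J. Aumann. Agreeing to disagree. *Annals of Statistics* 4, 1976.

[2] A. Baltag, N. Bezhanishvili, and D. Fernández-Duque. The topological mu-calculus: completeness and decidability. *Journal of the ACM* 70, 2023.

[3] J. Barwise. Three views of common knowledge. *Proceedings of TARK*, 1988.

[4] J. van Benthem and D. Sarenac. The geometry of knowledge. ILLC Report PP-2004-20, 2004.

[5] P. Blackburn, M. de Rijke, and Y. Venema. *Modal Logic*. Cambridge University Press, 2001.

[6] J. Y. Halpern and Y. Moses. A guide to completeness and complexity for modal logics of knowledge and belief. *Artificial Intelligence* 54, 1992.

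[7] A. Heifetz. Iterative and fixed point common belief. *Journal of Philosophical Logic* 28, 1999.

[8] M. Kaneko, T. Nagashima, N.-Y. Suzuki, and Y. Tanaka. A map of common knowledge logics. *Studia Logica* 71, 2002.

[9] J. Kołodziejski and B. Klin. Countdown μ-calculus. *Proceedings of MFCS*, 2022. arXiv:2208.00536.

[10] D. Kozen and R. Parikh. An elementary proof of the completeness of PDL. *Theoretical Computer Science* 14, 1981.

[11] D. Lehmann. Knowledge, common knowledge and related puzzles. *Proceedings of PODC*, 1984.

[12] D. Lewis. *Convention: A Philosophical Study*. Harvard University Press, 1969.

[13] L. Lismont and P. Mongin. On the logic of common belief and common knowledge. *Theory and Decision* 37, 1994.

[14] P. Naumov and J. Tao. Attainable knowledge and omniscience. *Proceedings of TARK*, 2021. arXiv:1705.10760.

[15] V. R. Pratt. Models of program logics. *Proceedings of FOCS*, 1979.

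[16] A. Rubinstein. The electronic mail game: strategic behavior under "almost common knowledge". *American Economic Review* 79, 1989.

[17] R. S. Streett and E. A. Emerson. An automata theoretic decision procedure for the propositional mu-calculus. *Information and Computation* 81, 1989.

[18] Y. Tanaka. Models for the common knowledge logic. arXiv:2412.13537, 2024.
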